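# The Bit Cost of Distributed Detection of a Weak Gaussian Signal under Unknown Multipath

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors must decide whether they observe a common bandlimited white Gaussian source. The second sensor receives the source over $Q$ paths with unknown gains and delays that do not nearly cancel, in noise whose unknown spectrum is flat within a factor of two. When the source is present, the mean-square coherence of the observations is at least $\rho^2$. The sensors share a random seed and have unlimited observation time. Let $M=\min\{Q,\rho^{-2}\}$. For fixed positive false alarm and mis-detection levels with $\epsilon_{\rm FA}+\epsilon_{\rm MD}<1$, we prove that as $M\to\infty$ the shortest sufficient one-way message has

$$(1+o(1))\,\frac{\log^2M}{2\rho^2}\,\log\frac{1-\epsilon_{\rm FA}}{\epsilon_{\rm MD}}\quad\text{nats}.$$

The converse covers all encoders, and a list of spectral extremum indices attains it. With feedback, $O(\rho^{-2}\log M)$ bits suffice. For $Q\ge\rho^{-2}$ and small $\rho$, we prove that this order is optimal among protocols with any number of rounds.

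## I. Introduction

Deciding whether two remote recordings share a source is a basic task in passive radar, sonar and sensor networks. Over a limited link, it is a problem of testing against independence under a communication constraint [1]. When samples are plentiful, the relevant resource is the total number of bits exchanged.

A simple way to spend these bits is to send the index of the largest sample. Hadar and Shayevitz [2] used this idea for correlation estimation, and it was later developed for time-delay estimation [3] and detection [4]. Weiss [5] analyzed the resulting detector in continuous time for one propagation path and simulated it on two-path and five-path channels. That paper leaves open both a converse and a theory for arbitrary multipath, and it singles out diffuse and destructive profiles as the difficult ones.

The known bounds leave a wide gap for such channels. For memoryless Gaussian pairs with correlation $\rho$, Hadar, Liu, Polyanskiy and Shayevitz [6] showed that order $\rho^{-2}$ bits are necessary, even with interaction. Sahasranand and Tyagi [7] showed that testing for an unknown correlation vector of norm $\rho$ between a $Q$-dimensional vector and a scalar costs order $Q\rho^{-2}$ bits. Interaction does not change the order in either problem, although it helps in some others [8]. A multipath channel also has $Q$ unknown gains, but they act by convolution. We show that its cost follows neither law.

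For the model of Section II, which has a shared seed and unlimited observation time, our contributions are the following.

1. We determine the one-way cost, including its leading constant, as $M=\min\{Q,\rho^{-2}\}\to\infty$. It has order $\rho^{-2}\log^2M$. To first order it stops growing once $Q$ reaches $\rho^{-2}$.
2. We give a feedback scheme that uses $O(\rho^{-2}\log M)$ bits, so feedback saves an unbounded factor.
3. For $Q\ge\rho^{-2}$ and small $\rho$, we prove a lower bound of matching order for all interactive protocols. Its main ingredient, Lemma 3, is a data processing inequality summed over all scales of correlation.

Several ingredients are borrowed. The bit allocation is a form of Levin's work-investment strategy [9], [10]. The gain from sequential testing has an analogue in the search for a biased coin [11], where an algorithm samples one coin at a time, whereas our converses must handle arbitrary functions of the whole waveform. The one-way converse uses stochastic localization [12], [13] and a sparse-mixture calculation in the style of Ingster [14]. The interactive converse uses the "joker" idea of Chakrabarti and Regev [15], decorrelation by random conditioning [16], [17], and a good-$\lambda$ recursion [18].

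Section II states the problem, Section III describes the schemes, Section IV states and proves the theorems, and Section V concludes. Three lemmas are proved in the appendices.

### A. Notations

Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $x_+=\max\{x,0\}$. Densities and integrals on $\mathbb R^n$ are taken with respect to the standard Gaussian measure, and $\mathrm{Ent}(f)=\int f\log f$. The Gaussian noise operator is $T_\theta g(x)=\mathbb E\,g(\theta x+\sqrt{1-\theta^2}Z)$, with $Z$ standard Gaussian. The letter $C$ denotes an absolute constant whose value may change.

## II. Problem Formulation

Time is measured in Nyquist periods, so all signals occupy the band $|\nu|\le1/2$. Sensor 1 observes $x$ and Sensor 2 observes $y$. Following the multipath model of [5], the hypotheses are

$$\mathcal H_0:\begin{cases}x(t)=z_1(t),\\ y(t)=z_2(t),\end{cases}\qquad
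\mathcal H_1:\begin{cases}x(t)=s(t)+z_1(t),\\ y(t)=\sum_{q=1}^{Q}a_q\,s(t-\delta_q)+z_2(t).\end{cases}$$

Here $s,z_1,z_2$ are independent, zero-mean, stationary Gaussian processes, and:

- The processes $s$ and $z_1$ have flat spectra with unknown positive variances $\sigma_s^2$ and $\sigma_1^2$.
- The noise $z_2$ has an unknown continuous positive spectrum $S_2$ with $\max S_2\le2\min S_2$.
- The gains $a_q$ and delays $\delta_q$ are unknown real numbers, and $H(\nu)=\sum_qa_qe^{-2\pi i\nu\delta_q}$ satisfies

$$\int_{-1/2}^{1/2}|H(\nu)|^2\,d\nu\ \ge\ \tfrac12\sum_qa_q^2.\tag{1}$$

Condition (1) holds for distinct integer delays by Parseval's identity, and for any delays at least two periods apart by [19]. It permits arbitrarily deep fades and is needed only when $Q<\rho^{-2}$.

The uncertainty in $S_2$ extends the unknown noise level of [5]. If $z_2$ were known to be exactly white, Sensor 2 could eventually detect a frequency-selective channel without any message. Our converses use only noise spectra within $1\pm o(1)$ of flat.

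The coherence $c(\nu)$ is the cross-spectrum of $y$ and $x$ divided by the geometric mean of their spectra. Under $\mathcal H_1$,

$$|c(\nu)|^2=\frac{\sigma_s^2}{\sigma_s^2+\sigma_1^2}\cdot\frac{\mathrm{snr}(\nu)}{1+\mathrm{snr}(\nu)},\qquad \mathrm{snr}(\nu)=\frac{\sigma_s^2|H(\nu)|^2}{S_2(\nu)}.$$

We restrict $\mathcal H_1$ to models with

$$\int_{-1/2}^{1/2}|c(\nu)|^2\,d\nu\ge\rho^2.\tag{2}$$

For one path in white noise, the left side is the squared correlation of the aligned signals.

Each sensor records $N$ Nyquist samples, knows $\rho$ and $Q$, and may use private randomness and a shared seed. In a *one-way* protocol, Sensor 1 sends at most $k$ bits. In an *interactive* protocol, the sensors exchange at most $k$ bits in total, in any number of rounds. Sensor 2 then decides.

Fix $\epsilon_{\rm FA},\epsilon_{\rm MD}>0$ with $\epsilon_{\rm FA}+\epsilon_{\rm MD}<1$. We say that $k$ bits *suffice* if some sequence of $k$-bit protocols, indexed by $N$, has false alarm (FA) and mis-detection (MD) probabilities satisfying

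$$\limsup_{N\to\infty}P_{\rm FA}\le\epsilon_{\rm FA},\qquad\limsup_{N\to\infty}P_{\rm MD}\le\epsilon_{\rm MD}$$

for every model in $\mathcal H_0$ and $\mathcal H_1$, respectively. Let $k_\to(\rho,Q)$ and $k_\leftrightarrow(\rho,Q)$ be the least sufficient $k$ for one-way and interactive protocols. Throughout,

$$M=\min\{Q,\rho^{-2}\},\qquad\lambda=\log\frac{1-\epsilon_{\rm FA}}{\epsilon_{\rm MD}}.$$

## III. Proposed Joint Compression-Detection Schemes

**Spectral Probe:** A probe of depth $b$ at frequency $\nu\in(0,1/2)$ uses the $\lceil e^b\rceil$ unused DFT bins nearest to $\nu$. Sensor 1 sends the index of the bin where its coefficient has the largest magnitude. This takes at most $b/\log2+1$ bits. Sensor 2 computes the statistic $U$, its periodogram at that bin divided by the average of its periodogram over the $\lceil\sqrt N\rceil$ bins nearest to $\nu$.

Both schemes have parameters $\eta\in(0,1]$ and $\lambda'>0$. The seed selects $J=\lceil4\lambda'M\rceil+1$ independent uniform frequencies $\nu_j\in(0,1/2)$. The $j$th frequency is assigned the level

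$$\alpha_j=\frac{\rho^2}{\lambda'}\max\{j-1,\eta\}.\tag{3}$$

**One-Way Scheme:** Take $\lambda'=\lambda+2\eta$ and a large constant $t_0$. Frequency $\nu_j$ is probed once, with threshold and depth

$$t_j=(1+\eta)\log j+t_0,\qquad b_j=(1+\eta)^3\,t_j/\alpha_j.$$

Sensor 2 declares $\mathcal H_1$ if some probe has $U>t_j$. Otherwise it still declares $\mathcal H_1$ with probability $\epsilon_{\rm FA}-\epsilon_0$, where $\epsilon_0=e^{-t_0}\sum_{j\ge1}j^{-1-\eta}$.

**Feedback Scheme:** Take $\eta=1$ and $\lambda'=1+2\log(1/\epsilon_{\rm MD})$. The frequencies are treated in turn. At stage $i=1,2,\dots$, frequency $\nu_j$ is probed with depth $16i/\alpha_j$, and Sensor 2 returns one bit indicating whether $U>2i$. The first negative answer ends the treatment of $\nu_j$. The sensors declare $\mathcal H_0$ if all $J$ frequencies are finished within the budget of $k$ bits, and $\mathcal H_1$ otherwise.

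### A. An Intuitive Interpretation of the Bit Allocation

Suppose the channel concentrates its coherence on a fraction $p$ of the band, where $|c|^2\approx\rho^2/p$. About $1/p$ random frequencies are needed to hit this set. A hit must stand out among $1/p$ noise-only probes, which requires depth $p\rho^{-2}\log(1/p)$. One value of $p$ therefore costs $\rho^{-2}\log(1/p)$. Multipath can produce about $\log M$ dyadic values of $p$, for a total of order $\rho^{-2}\log^2M$.

Feedback lets the sensors abandon a noise-only frequency early, which removes the factor $\log(1/p)$. The converses below show that the remaining sum over scales cannot be avoided by encoding the frequencies jointly.

## IV. Performance Analysis

**Theorem 1 (One-way cost).** *In the model of Section II, with $\epsilon_{\rm FA}$ and $\epsilon_{\rm MD}$ fixed,*

$$k_\to(\rho,Q)=(1+o(1))\,\frac{\lambda\,\log^2M}{2\rho^2\log2}\qquad\text{as }M\to\infty.$$

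**Theorem 2 (Interactive cost).** *In the same model, there are positive constants $c_1,c_2,\rho_0$, depending only on $\epsilon_{\rm FA}$ and $\epsilon_{\rm MD}$, such that*

$$k_\leftrightarrow(\rho,Q)\le c_2\,\rho^{-2}\log M\qquad\text{whenever }M\ge2,$$

$$k_\leftrightarrow(\rho,Q)\ge c_1\,\rho^{-2}\log M\qquad\text{whenever }Q\ge\rho^{-2}\text{ and }\rho\le\rho_0.$$

*Remark 1.* Theorem 1 assumes no relation between the rates at which $Q\to\infty$ and $\rho\to0$. The bit counts of the schemes do not depend on the delay spread. The converses use only integer delays of magnitude at most $M/2$, so they also hold when the delays are known and only the gains are unknown.

The rest of this section proves the two theorems.

### A. Proof of the Upper Bounds

Fix the model and the frequencies. Both schemes probe a number of bins that is bounded independently of $N$. The covariance of two unitary DFT coefficients is the integral of a spectrum against two Dirichlet kernels. These kernels are orthonormal and concentrate at the probed frequencies, and the spectra are bounded and continuous there.

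Hence, as $N\to\infty$, the normalized coefficient pairs converge in law to independent pairs of standard circular complex Gaussians with correlation $c(\nu_j)$. The averaged periodogram converges in probability to the spectrum of $y$. By bounded convergence over the seed, it suffices to analyze this limit.

Under $\mathcal H_0$ we have $\mathbb P(U>t)=e^{-t}$. Under $\mathcal H_1$ we have $\sqrt U\ge|c(\nu)|\,|X^*|-|Z|$, where $|X^*|^2$ is the maximum of $\lceil e^b\rceil$ independent unit exponentials and $|Z|^2$ is a unit exponential. If $|c(\nu)|^2b\ge(1+\eta)^3t$, then

$$\mathbb P(U\le t)\le\mathbb P\Big(|X^*|^2<\frac b{1+\eta}\Big)+\mathbb P\big(|Z|\ge\eta\sqrt t\big)\le\exp(-e^{\eta t})+e^{-\eta^2t}\le2e^{-\eta^2t}.\tag{4}$$

Next we count the useful frequencies. By Cauchy–Schwarz and (1), $\sup|H|^2\le2Q\int|H|^2$, so $\sup\mathrm{snr}\le4Q\int\mathrm{snr}$. An increasing concave map that vanishes at zero cannot increase a peak-to-average ratio. Thus $\sup|c|^2\le4Q\int|c|^2$. Together with (2) and $|c|\le1$, this shows that $\chi=\lambda'|c|^2/\int|c|^2$ satisfies

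$$\int\chi=\lambda',\qquad\chi\le4\lambda'M,\qquad|c|^2\ge\rho^2\chi/\lambda'.$$

For every $\nu$, at least $\chi(\nu)-\eta$ indices $j\le J$ satisfy $\max\{j-1,\eta\}\le\chi(\nu)$. Integrating over $\nu$ gives

$$\sum_{j=1}^J\mathbb P\big(|c(\nu_j)|^2\ge\alpha_j\big)\ge\lambda'-\eta.\tag{5}$$

For the one-way scheme, the union bound gives $P_{\rm FA}\le\epsilon_{\rm FA}$. By (4), (5) and independence of the frequencies,

$$P_{\rm MD}\le(1-\epsilon_{\rm FA}+\epsilon_0)\big(e^{-\lambda-\eta}+2e^{-\eta^2t_0}\big).$$

This is at most $\epsilon_{\rm MD}$ for a large $t_0$ that does not depend on $\rho$ or $Q$. Since $J=O(\rho^{-2})$, the message length is at most

$$\sum_{j\le J}\Big(\frac{b_j}{\log2}+1\Big)=(1+o(1))\frac{(1+\eta)^4(\lambda+2\eta)\log^2M}{2\rho^2\log2}.$$

Letting $\eta\to0$ proves the upper bound in Theorem 1.

For the feedback scheme, (4) shows that a frequency with $|c(\nu_j)|^2\ge\alpha_j$ passes all stages with probability at least $1-\sum_{i\ge1}2e^{-2i}>1/2$. It then exhausts any budget. By (5), $P_{\rm MD}\le e^{-(\lambda'-1)/2}=\epsilon_{\rm MD}$.

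Under $\mathcal H_0$, stage $i$ is reached with probability at most $e^{-2(i-1)}$. The expected number of bits needed to finish is therefore at most $C\sum_j(\alpha_j^{-1}+1)=O(\rho^{-2}\log M)$. By Markov's inequality, a budget $1/\epsilon_{\rm FA}$ times larger gives $P_{\rm FA}\le\epsilon_{\rm FA}$. ∎

### B. Reduction to Parallel Subbands

In the *subband model*, the sensors hold $X=(X_a)_{a\le d}$ and $Y=(Y_a)_{a\le d}$. Each $X_a$ and $Y_a$ is standard Gaussian in $\mathbb R^n$. Under $P_\theta$, with $\theta\in(-1,1)^d$, the pairs $(X_a,Y_a)$ are independent and have cross-covariance $\theta_aI$. The null hypothesis is $P_0$.

**Lemma 1.** *Fix $\eta\in(0,1)$ and let $M\to\infty$. Put $d=\lfloor M^{1-\eta}\rfloor$ and*

$$\Theta=\big\{\theta:\ \|\theta\|_2^2\ge(1+\eta)\rho^2d,\quad\|\theta\|_\infty^2\le\rho^2M^{1-\eta}\big\}.$$

*Suppose that $k\le\rho^{-2}\log^3M$ bits suffice in Section II. Then there are $k$-bit protocols of the same type for the subband model, indexed by $n$, with $\limsup_nP_{\rm FA}\le\epsilon_{\rm FA}$ and $\limsup_nP_{\rm MD}\le\epsilon_{\rm MD}+o(1)$ for each $\theta\in\Theta$. The $o(1)$ term is uniform in $\theta$.*

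The proof is in Appendix A. By Fatou's lemma, the MD bound also holds on average under any prior that gives $\Theta$ probability $1-o(1)$. All estimates below are uniform in $n$ and in the protocol.

### C. Proof of the Converse in Theorem 1

Let $k=k_\to$ and $\kappa=k\log2$. By the upper bound, $\rho^2\kappa=O(\log^2M)$. Fix a small $\eta<1/4$ and apply Lemma 1.

**Step 1: The prior.** Let $\ell_1=\eta\log M$ and $\ell_2=(1-2\eta)\log M$. Draw $\ell\in[\ell_1,\ell_2]$ with Lebesgue density $2\ell/(\ell_2^2-\ell_1^2)$, and set

$$p=e^{-\ell},\qquad\tau=(1+2\eta)\rho^2/p.$$

Put each subband in a set $S$ independently with probability $p$, and let $\theta=\sqrt\tau\,\mathbf 1_S$. For large $M$ we have $\tau\le\rho^2M^{1-\eta}\le M^{-\eta}$ and $pd\ge M^\eta/2$. Thus $\theta\in\Theta$ with probability $1-o(1)$.

**Step 2: Replacing the message by a mean vector.** Write $X=W_1$, where $W$ is a standard Brownian motion in $\mathbb R^{dn}$. Let $m$ be the message. All conditioning below includes the seed. For $t<1$, define

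$$\pi_t(m,w)=\mathbb P(m\mid W_t=w),\qquad\iota_t=-\log\pi_t(m,W_t),$$

$$u_t=\nabla_w\log\pi_t(m,W_t)=\frac{\mathbb E[W_1-W_t\mid m,W_t]}{1-t}.$$

Given $(m,W_t)$, the vector $(W_1-W_t)/\sqrt{1-t}$ has density at most $e^{\iota_t}$. Every density $f$ with mean $u$ satisfies $\mathrm{Ent}(f)\ge|u|^2/2$. Since there are at most $e^\kappa$ messages, we also have $\mathbb P(\iota_t>\kappa+x)\le e^{-x}$. Therefore

$$|u_t|^2\le\frac{2\iota_t}{1-t},\qquad\mathbb E\,\iota_t\le\kappa,\qquad\mathbb E(\iota_t-\kappa)_+\le1.\tag{6}$$

For $t\le2\eta$, the Brownian bridge formula shows that $u_t$ is the conditional expectation of $(W_1-W_{2\eta})/(1-2\eta)$ given $m$ and $W_{[0,t]}$. Hence $u_t$ is a martingale, and $\mathbb E|u_{2\eta}|^2\le4\kappa$. The interval $[0,2\eta]$ contains at least $\eta M^\eta$ disjoint intervals of length $M^{-\eta}$. By orthogonality of increments, one of them has a left endpoint $t$ with

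$$\mathbb E|u_{t+\tau}-u_t|^2\le\frac{4\kappa}{\eta M^\eta}\qquad\text{for all }\tau\le M^{-\eta}.\tag{7}$$

Fix this $t$. Let $\mathcal G$ consist of the seed, $m$ and $W_t$, and write $u=u_t=(u_a)_{a\le d}$.

Put $\xi=(W_{t+\tau}-W_t)/\sqrt\tau$. We realize $P_\theta$ by taking $Y_a=\xi_a$ for $a\in S$ and fresh Gaussian vectors for $a\notin S$. Given $\mathcal G$, the density of $\xi$ is proportional to $\pi_{t+\tau}(m,W_t+\sqrt\tau\xi)$. Its log-likelihood ratio against $\mathcal N(\sqrt\tau u,I)$ thus has gradient $\sqrt\tau(u_{t+\tau}-u_t)$.

For the marginal on $S$, the gradient is a conditional expectation of the $S$-components of this vector. The Gaussian logarithmic Sobolev inequality [20] bounds relative entropy by half the mean squared gradient, so

$$\mathbb E\,D\big(\mathrm{Law}(\xi_S\mid\mathcal G)\,\big\|\,\mathcal N(\sqrt\tau u_S,I)\big)\le\frac\tau2\,\mathbb E\big|(u_{t+\tau}-u_t)_S\big|^2.$$

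Averaging over $S$ and using (7) bounds this by $2p\tau\kappa/(\eta M^\eta)=o(1)$. By Pinsker's inequality, the MD probability changes by $o(1)$ if we pass to the model

$$Y_a=\sqrt\tau\,u_a\mathbf 1_{\{a\in S\}}+Z_a,\tag{8}$$

where the $Z_a$ are standard Gaussian and independent of $(\mathcal G,S)$. Under the null, $Y_a=Z_a$.

**Step 3: Light subbands are invisible.** Fix $\mathcal G$ and $\ell$, and put $\mu_a^2=\tau|u_a|^2$. Call $a$ *heavy* if $\mu_a^2>2(1-\eta)\ell$ and *light* otherwise. Let $n_\ell$ be the number of heavy subbands.

With probability $(1-p)^{n_\ell}$, the set $S$ contains no heavy subband. Conditionally on this event, the likelihood ratio of (8) against the null is

$$\prod_{a\ \rm light}\big(1+p(L_a-1)\big),\qquad L_a=e^{\mu_a\zeta_a-\mu_a^2/2},$$

where the $\zeta_a$ are independent standard normals under the null.

For $x\ge-1$, we have $(\sqrt{1+x}-1)^2\le\min\{x^2,|x|\}\le|x|^{1+\eta}$. If $\mu_a\le1$, the squared Hellinger distance of factor $a$ is at most $p^2(e^{\mu_a^2}-1)\le2p^2\mu_a^2$. If $\mu_a>1$ and $a$ is light, it is at most

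$$p^{1+\eta}\big(1+\mathbb EL_a^{1+\eta}\big)\le2p^{1+\eta}e^{\eta(1+\eta)\mu_a^2/2}\le2p^{1+\eta^3}.$$

Squared Hellinger distance is subadditive over products, so the total is at most $2p^{1+\eta^3}\tau|u|^2$. By (6), its expectation is $O(M^{-\eta^4}\rho^2\kappa)=o(1)$.

Let $A=P_0(\text{decide }\mathcal H_0\mid\mathcal G)$, so that $\mathbb EA=1-P_{\rm FA}$. We have shown that the average MD probability satisfies

$$P_{\rm MD}\ge\mathbb E\big[A(1-p)^{n_\ell}\big]-o(1)\ge\mathbb E\big[A\,e^{-(1+\eta)pn_\ell}\big]-o(1).\tag{9}$$

**Step 4: Summing over scales.** Subband $a$ is heavy exactly when

$$\ell e^{-\ell}<e_a:=\frac{(1+2\eta)\rho^2|u_a|^2}{2(1-\eta)}.$$

Suppose this holds for some $\ell\in[\ell_1,\ell_2]$, and let $\ell_*$ be the infimum of such $\ell$. Then

$$\int_{\ell_*}^\infty\ell e^{-\ell}\,d\ell=(\ell_*+1)e^{-\ell_*}\le(1+1/\ell_1)\,e_a.$$

Summing over $a$ and using (6) gives, for large $M$,

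$$\mathbb E[pn_\ell\mid\mathcal G]\le\frac{2(1+1/\ell_1)}{\ell_2^2-\ell_1^2}\sum_ae_a\le(1+C\eta)\frac{2\rho^2\iota_t}{\log^2M}.$$

By (6) again, $\mathbb E[A\iota_t]\le\kappa\,\mathbb EA+1$. Jensen's inequality under the weight $A/\mathbb EA$ turns (9) into

$$P_{\rm MD}\ge\mathbb EA\cdot\exp\Big(-(1+C\eta)\frac{2\rho^2(\kappa+1/\mathbb EA)}{\log^2M}\Big)-o(1).$$

The right side increases with $\mathbb EA$. Letting $n\to\infty$ and using Lemma 1 yields

$$\lambda\le(1+C\eta)\frac{2\rho^2\kappa}{\log^2M}+o(1).$$

Since $\eta$ was arbitrary, Theorem 1 follows. ∎

### D. Proof of the Converse in Theorem 2

We use two lemmas about a single subband. They are proved in Appendices B and C.

**Lemma 2.** *Let $f,g$ be densities on $\mathbb R^n$, bounded above and away from zero. For $|\gamma|\le1/2$,*

$$\tfrac12\int f\log T_\gamma g+\tfrac12\int f\log T_{-\gamma}g\ \ge\ -3\gamma^2\big(\mathrm{Ent}(f)+\mathrm{Ent}(g)\big).$$

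Call a $k$-bit protocol, $k\ge2$, *noisy* if each bit is flipped independently with probability $k^{-2}$ before it enters the common transcript $\Pi$. For a single subband $(X,Y)$, put $\bar P_\gamma=(P_\gamma+P_{-\gamma})/2$. Let $L^X_\gamma$ and $L^Y_\gamma$ be the likelihood ratios of $(X,\Pi)$ and $(Y,\Pi)$ under $\bar P_\gamma$ against $P_0$. Define

$$h(\gamma)=\bar P_\gamma(L^X_\gamma>4)+\bar P_\gamma(L^Y_\gamma>4).$$

**Lemma 3 (Multiscale data processing).** *Consider a noisy $k$-bit protocol with private randomness only, and let $I=I(\Pi;X,Y)$ under $P_0$. Let $\gamma_s=32^{-s}\gamma_0$, where $\gamma_0^{-2}\ge3\cdot10^6\log k$. Then*

$$\sum_{s\ge1}\gamma_s^{-2}\,h(\gamma_s)\le C\big(I+\gamma_0^{-2}\big).$$

Now let $Q\ge\rho^{-2}$, so that $M=\rho^{-2}$. Put $\Lambda=\log(1/\rho)$ and let $\rho\to0$. We use a large constant $r_0\ge1$ and a small constant $c_0\le1/(576r_0)$, both chosen at the end.

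Suppose that fewer than $k=\lfloor c_0\Lambda/\rho^2\rfloor$ bits suffice. Apply Lemma 1 with $\eta=1/8$, so $d=\lfloor\rho^{-7/4}\rfloor$. Append the decision to the transcript, pad it to $k$ bits, and make the protocol noisy. This changes the error probabilities by at most $1/k$.

**Step 1: Priors and side information.** Put

$$\gamma_0^2=\rho^{1/4},\qquad\gamma_s=32^{-s}\gamma_0,\qquad p_s=2\rho^2/\gamma_s^2.$$

Let $s_{\max}$ be the largest integer with $1024^{s_{\max}}\le\rho^{-1/1000}$. It has order $\Lambda$. We consider only scales $s_{\max}/2<s\le s_{\max}$. For these,

$$p_sd\to\infty,\qquad p_sd\le2\rho^{-1/1000},\qquad p_s\le2\rho^{1.749}.\tag{10}$$

Under the prior at scale $s$, the $\theta_a$ are independent. Each equals $\gamma_s$ or $-\gamma_s$ with probability $p_s/2$ apiece, and is zero otherwise. This prior gives $\Theta$ probability $1-o(1)$. Only finitely many $\theta$ occur. So for large $n$, Lemma 1 shows that at every one of these scales the laws of $\Pi$ under the prior and under $P_0$ satisfy

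$$\mathrm{TV}\ge1-\epsilon_{\rm FA}-\epsilon_{\rm MD}-o(1).\tag{11}$$

We will find a scale that violates (11). Draw $t$ uniformly from $[0,1/4]$, and put each subband in a set $R$ independently with probability $t$. Define

$$Z=(\text{seed},t,R,X_R,Y_R),\qquad q=\frac{p_s}{1-t}\le\frac{3\rho^2}{\gamma_s^2}.$$

For $0<r\le r_0$, form $S$ by including each subband outside $R$ independently with probability $rq$. Give the subbands in $S$ correlations $\pm\gamma_s$ with independent fair signs, and the others correlation zero. Let $L_r$ be the likelihood ratio of $(Z,\Pi)$ in this experiment against the null.

The law of $Z$ is the same in all these experiments, and $\mathbb E_0L_r=1$. For $r=1$, the vector $\theta$ has the scale-$s$ prior. Hence the left side of (11) is at most $\mathbb E_0(1-L_1)_+$.

The probability of a transcript factors into a function of $X$ times a function of $Y$. So under $P_0$, given $(Z,\Pi)$, the vectors $X_{R^c}$ and $Y_{R^c}$ are independent. Call their densities $f$ and $g$, and write $f_S,g_S,f_a,g_a$ for marginals. Sums over $a$ below run over $R^c$.

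Put $i_a=\mathrm{Ent}(f_a)+\mathrm{Ent}(g_a)$. Since $f(x)g(y)\le1/P_0(\Pi\mid Z)$,

$$\sum_ai_a\le\mathrm{Ent}(f)+\mathrm{Ent}(g)\le-\log P_0(\Pi\mid Z).$$

Consequently,

$$\mathbb E_0\sum_ai_a\le k,\qquad P_0\Big(\sum_ai_a>2k\Big)\le e^{-k}.\tag{12}$$

**Step 2: Choosing a scale.** Let $K(x,y)$ be the density of $\bar P_{\gamma_s}$, and let $\bar T=(T_{\gamma_s}+T_{-\gamma_s})/2$. Define $l_a=\iint f_ag_aK$. Let $\tilde l_a$ be the total mass of the measure $\mu_a$ with density

$$f_a(x)\,g_a(y)\,K(x,y)\,\mathbf 1\{\bar Tg_a(x)\le4,\ \bar Tf_a(y)\le4\}.$$

Then $0\le\tilde l_a\le\min\{l_a,4\}$. Set

$$\Delta=q\sum_a(l_a-\tilde l_a)\ge0,\qquad V=q\sum_a(\tilde l_a-1)\le8\rho^{-1/1000}.$$

Fix $Z$ and $a$, and regard the other subbands outside $R$, taken uncorrelated, as private randomness. This gives a noisy protocol on $(X_a,Y_a)$. Its likelihood ratios are $L^X=\bar Tg_a(X_a)$ and $L^Y=\bar Tf_a(Y_a)$, and its information is $I=\mathbb E_0[i_a\mid Z]$. Moreover,

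$$\mathbb E_0[l_a\mid Z]=1,\qquad\mathbb E_0[l_a-\tilde l_a\mid Z]\le h(\gamma_s).$$

This protocol does not depend on $s$. By Lemma 3 and (12), the sum of $\mathbb E_0\Delta$ over the scales is at most $C\rho^2(k+d\gamma_0^{-2})\le C(c_0\Lambda+1)$. We may therefore fix a scale with

$$\mathbb E_0\Delta\le Cc_0+o(1),\qquad\mathbb E_0V=-\mathbb E_0\Delta.\tag{13}$$

**Step 3: The active subbands decouple.** Let $\varphi(t)=I(X_R;\Pi\mid R,\text{seed})$ under $P_0$, when $R$ has inclusion probability $t\in[0,1]$. Then $0\le\varphi\le k$, and differentiating this polynomial gives

$$\varphi'(t)=\sum_{a\le d}I\big(X_a;\Pi\mid X_{R\setminus\{a\}},R,\text{seed}\big).$$

The $X_a$ are independent, so conditioning on more of them increases each term. Thus $\varphi'$ is nonnegative and nondecreasing, and $\varphi'(1/2)\le2k$.

Take $r=r_0$ and put $p'=r_0p_s$. The set $R\cup S$ has inclusion probability $t+p'$. Under $P_0$, the vectors $X$ and $Y$ are independent given $\Pi$ and the seed, so $Y_R$ does not affect $f$. For fixed $t$, the chain rule gives

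$$\mathbb E\,D\Big(f_S\,\Big\|\bigotimes_{a\in S}f_a\Big)=\varphi(t+p')-\varphi(t)-p'\varphi'(t)\le p'\big(\varphi'(t+p')-\varphi'(t)\big).$$

The average over $t\in[0,1/4]$ is at most $4p'^2\varphi'(1/2)\le8p'^2k$. The same holds for $g$. Define

$$\mathcal E_r=\mathbb E_S\Big[\mathrm{TV}\Big(f_S,\bigotimes_{a\in S}f_a\Big)+\mathrm{TV}\Big(g_S,\bigotimes_{a\in S}g_a\Big)\Big].$$

Pinsker's inequality and (10) give $\mathbb E_0\mathcal E_{r_0}\le4p'\sqrt k=O(\rho^{0.74})$. Also $\mathcal E_r\le\mathcal E_{r_0}$ for $r\le r_0$, because taking marginals reduces total variation. Together with (12), this shows that the event

$$\Gamma=\Big\{\mathcal E_{r_0}\le\rho^{1/2},\ \ \sum_ai_a\le2k\Big\}$$

has $P_0(\Gamma^c)=O(\rho^{0.24})$.

**Step 4: A product lower bound.** Let $F_S=f_S/\prod_{a\in S}f_a$ and $G_S=g_S/\prod_{a\in S}g_a$, and let $\mu_S=\bigotimes_{a\in S}\mu_a$. We have $L_r=\mathbb E_S\iint f_Sg_SK^{\otimes S}$ and $F_SG_S\ge1-(1-F_S)_+-(1-G_S)_+$. Hence

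$$L_r\ge\mathbb E_S\prod_{a\in S}\tilde l_a-\mathbb E_S\int(1-F_S)_+\,d\mu_S-\mathbb E_S\int(1-G_S)_+\,d\mu_S.\tag{14}$$

Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and then (10), the first term satisfies

$$\prod_a\big(1+rq(\tilde l_a-1)\big)\ge\exp(rV-9r_0^2q^2d)=(1-o(1))e^{rV}.$$

The $x$-marginal of $\mu_a$ has density at most $f_a\min\{\bar Tg_a,4\}$. Put $m_a=\int f_a\min\{\bar Tg_a,4\}^2$. By Cauchy–Schwarz over $(S,x)$, the second term of (14) is at most

$$\mathcal E_r^{1/2}\Big(\mathbb E_S\prod_{a\in S}m_a\Big)^{1/2}\le\mathcal E_r^{1/2}\exp\Big(\frac{rq}2\sum_a(m_a-1)\Big).$$

Differentiation shows that $\min\{x,4\}^2-1\le10(x-1)-8\log x$ for all $x>0$. Since the protocol is noisy, $f_a$ and $g_a$ are bounded above and away from zero. Lemma 2 and concavity of the logarithm therefore give

$$m_a-1\le10(l_a-1)+24\gamma_s^2i_a.$$

On $\Gamma$, this yields $q\sum_a(m_a-1)\le10(V+\Delta)+144\rho^2k$. The third term of (14) is bounded in the same way. Since $72r_0\rho^2k\le\Lambda/8$, we conclude that on $\Gamma$,

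$$L_r\ge(1-o(1))\,e^{rV}-2\rho^{1/8}e^{5r(V+\Delta)}\qquad\text{for all }0<r\le r_0.\tag{15}$$

Here the $o(1)$ term is deterministic.

**Step 5: The exponent $V$ is small.** On $\Gamma\cap\{V>\Delta\}$, inequality (15) implies $L_r\ge e^{rV}/2$ whenever $r\le r_0$ and $rV\le\Lambda/100$. We bound $\mathbb E_0V_+$ on four events that cover the sample space.

- On $\{V\le\Delta\}$, the contribution is at most $\mathbb E_0\Delta$.
- On $\Gamma^c$, it is $o(1)$, since $V\le8\rho^{-1/1000}$.
- On $\Gamma\cap\{V>\Delta,\ r_0V\le\Lambda/100\}$, we have $r_0V\le2L_{r_0}$. The contribution is at most $2/r_0$.
- On $\Gamma\cap\{V>\Delta,\ r_0V>\Lambda/100\}$, one of $O(\Lambda)$ deterministic values $r=r_02^{-i}$ has $\Lambda/200<rV\le\Lambda/100$. For this value, $L_r\ge\rho^{-1/200}/2$. By Markov's inequality the event has probability $O(\Lambda\rho^{1/200})$, so the contribution is $o(1)$.

Combining these bounds with (13),

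$$\mathbb E_0|V|=2\,\mathbb E_0V_+-\mathbb E_0V\le3\,\mathbb E_0\Delta+4/r_0+o(1).$$

On $\Gamma\cap\{|V|+\Delta\le1\}$, inequality (15) gives $L_1\ge1-|V|-o(1)$. Therefore

$$\mathbb E_0(1-L_1)_+\le\mathbb E_0(|V|+\Delta)+o(1)\le Cc_0+4/r_0+o(1).$$

Choose $r_0$ and then $c_0$ so that $Cc_0+4/r_0<1-\epsilon_{\rm FA}-\epsilon_{\rm MD}$. This contradicts (11) for small $\rho$ and proves Theorem 2. ∎

## V. Concluding Remarks

In the model studied here, unknown multipath multiplies the one-way cost $\rho^{-2}$ of detection by a factor of order $\log^2\min\{Q,\rho^{-2}\}$. Extremum indices are optimal to first order, provided they are taken at many frequencies with the unequal depths of Section III. This supports the suggestion in [5] that difficult multipath profiles call for several extrema. When $Q\ge\rho^{-2}$, feedback saves exactly one logarithmic factor.

We have not proved a matching interactive lower bound for $Q<\rho^{-2}$, nor found the leading interactive constant. The results are also asymptotic in the observation time. A probe of depth $b$ uses about $e^b$ bins, so the schemes need exponentially long records, as does the scheme of [5]. The cost with short records, or without a shared seed, remains open.

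## Appendix A: Proof of Lemma 1

Choose a smooth $w:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $(1+\eta)\int_0^1w(x)^2dx>1$. Define

$$w_a(\nu)=w(2d|\nu|-a+1),\qquad c_\theta=\sum_{a\le d}\theta_aw_a.$$

Then $\int c_\theta^2\,d\nu=d^{-1}\|\theta\|_2^2\int_0^1w(x)^2dx$.

Let $\Sigma[c]$ be the $N\times N$ Toeplitz matrix with symbol $c$. It is positive semidefinite when $c\ge0$, and its norm is at most $\|c\|_\infty$. Put $B_a=\Sigma[w_a]^{1/2}$, so that $\sum_aB_a^2\preceq I$. In the subband model with $n=N$, Sensor 1 forms

$$\sum_aB_aX_a+\Big(I-\sum_aB_a^2\Big)^{1/2}Z',$$

where $Z'$ is private standard Gaussian noise. Sensor 2 does the same with $Y$. The two vectors are standard Gaussian with cross-covariance $\Sigma[c_\theta]$. The sensors run the given protocol on them. For $\theta=0$ this is a model in $\mathcal H_0$, which gives the FA bound.

Now let $\theta\in\Theta$. For each fixed $j$, integration by parts shows that the Fourier coefficient of $c_\theta$ at lag $i\ne0$ is $O(\|\theta\|_\infty(d/|i|)^j)$. Let $\tilde c$ retain the lags $|i|\le(M-1)/2$. Taking $j$ large in terms of $\eta$ gives, for large $M$,

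$$\|\tilde c-c_\theta\|_\infty\le\rho/M,\qquad\int\tilde c^{\,2}\,d\nu\ge\rho^2,\qquad\|\tilde c\|_\infty=o(1).$$

The function $\tilde c$ is real and even. Take $\sigma_s^2=\sigma_1^2=1/2$, $H=2\tilde c$ and $S_2=1-2\tilde c^{\,2}$. This channel has at most $M\le Q$ paths with real gains and distinct integer delays, and it belongs to $\mathcal H_1$. Its two sample vectors are standard Gaussian with cross-covariance $\Sigma[\tilde c]$.

It remains to compare the decisions under $\Sigma[\tilde c]$ and $\Sigma[c_\theta]$. We use the following result [6, Theorems 4 and 5]: for a randomized $k$-bit interactive protocol on i.i.d. standard Gaussian pairs, the relative entropy between the transcript laws at correlations $\varrho$ and $0$ is at most $\varrho^2k\log2$.

Write the two vectors as $(x_0+x_1)/\sqrt2$ and $(y_0+y_1)/\sqrt2$. Draw the standard Gaussian vectors $(x_0,y_0)$ publicly, with cross-covariance $2\Sigma[c_\theta]$. Let $\varrho=2\rho/M$ and $B=2\Sigma[\tilde c-c_\theta]/\varrho$, a symmetric contraction. From i.i.d. pairs $(X',Y')$, form

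$$x_1=X',\qquad y_1=BY'+(I-B^2)^{1/2}Z'',$$

with private noise $Z''$. The total cross-covariance is $\Sigma[\tilde c]$ if the pairs have correlation $\varrho$, and $\Sigma[c_\theta]$ if they are independent.

With the decision appended to the transcript, the relative entropy is at most $4\rho^2M^{-2}(k+1)\log2=o(1)$, uniformly in $N$ and $\theta$. Pinsker's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2

Replacing $f,g$ by $T_{1-\varepsilon}f,T_{1-\varepsilon}g$ and letting $\varepsilon\to0$, we may assume that both are smooth with bounded derivatives. Let $u,v$ be their means, and put $E=\mathrm{Ent}(f)+\mathrm{Ent}(g)$. We use two facts from [13, Proposition 1, Lemma 11 and Theorem 12].

- Adding an adapted drift $u_t$ to a Brownian motion produces relative entropy at most $\frac12\mathbb E\int_0^1|u_t|^2dt$.
- Given a Brownian motion $B$, there is a drift adapted to it, the Föllmer drift, such that $B_1+\int_0^1u_t\,dt$ has density $f$, $\mathbb Eu_t=u$, and $\frac12\mathbb E\int_0^1|u_t|^2dt=\mathrm{Ent}(f)$.

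Drive the Föllmer drifts $u_t$ of $f$ and $v_t$ of $g$ by two Brownian motions with correlation $\gamma$. Let $\mu$ be the joint law of the endpoints. The maximal correlation of the two Brownian motions is $|\gamma|$ by Gebelein's inequality [21]. Hence

$$\big|\mathbb E\langle u_t,v_t\rangle-\langle u,v\rangle\big|\le\tfrac12|\gamma|\big(\mathbb E|u_t|^2+\mathbb E|v_t|^2\big).$$

Applying the first fact after whitening the pair of Brownian motions gives

$$D(\mu\|P_\gamma)\le\frac{\mathbb E\int_0^1\big(|u_t|^2+|v_t|^2-2\gamma\langle u_t,v_t\rangle\big)dt}{2(1-\gamma^2)}\le\frac{(1+\gamma^2)E-\gamma\langle u,v\rangle}{1-\gamma^2}.$$

By the Donsker–Varadhan inequality,

$$\log T_\gamma g(x)\ge\mathbb E_\mu[\log g(Y)\mid X=x]-D\big(\mu(\cdot\mid x)\,\|\,P_\gamma(\cdot\mid x)\big).$$

Integrating against $f$ and using the chain rule yields

$$\int f\log T_\gamma g\ge E-D(\mu\|P_\gamma)\ge\frac{\gamma\langle u,v\rangle-2\gamma^2E}{1-\gamma^2}.$$

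Average over $\pm\gamma$ and use $2/(1-\gamma^2)\le3$. ∎

## Appendix C: Proof of Lemma 3

**A rectangle inequality.** For $F,G:\mathbb R^n\to[0,1]$, let $\Phi(\gamma)=\mathbb E_\gamma[F(X)G(Y)]$. We claim that if $b\ge1$ and $\gamma^2b\le10^{-6}$, then

$$\Phi(\gamma)\le2\,\Phi(0)+2^{-13}\,\Phi(32\gamma)+e^{-4b}.\tag{16}$$

By reflecting $Y$, we may assume $\gamma>0$. By approximation, we may assume that $F$ and $G$ are bounded away from zero. The normalizations $f,g$ of $F,G$ satisfy $\mathrm{Ent}(f)+\mathrm{Ent}(g)\le-\log\Phi(0)$. Lemma 2 and Jensen's inequality therefore give

$$\sqrt{\Phi(\varepsilon)\Phi(-\varepsilon)}\ge\Phi(0)^{1+3\varepsilon^2},\qquad|\varepsilon|\le1/2.$$

To recenter this at $\vartheta\in[0,1/2]$, write $X=\sqrt\vartheta\,W+\sqrt{1-\vartheta}\,X'$ and $Y=\sqrt\vartheta\,W+\sqrt{1-\vartheta}\,Y'$, with $W$ standard Gaussian and independent of $(X',Y')$. Correlation $\pm\varepsilon/(1-\vartheta)$ between $X'$ and $Y'$ gives correlation $\vartheta\pm\varepsilon$ between $X$ and $Y$. Apply the last display conditionally on $W$, and then Cauchy–Schwarz and Jensen's inequality. For small $\varepsilon$,

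$$\sqrt{\Phi(\vartheta+\varepsilon)\Phi(\vartheta-\varepsilon)}\ge\Phi(\vartheta)^{1+12\varepsilon^2}.$$

Thus the smooth nonnegative function $\psi=-\log\Phi$ satisfies $\psi''\le25\psi$ on $[0,1/2]$.

On $[0,32\gamma]$, the function $\psi$ dominates the solution of $y''=25y$ with the same endpoint values, because their difference cannot have a negative interior minimum. With $x=160\gamma\le1$, this gives

$$\psi(\gamma)\ge\frac{\psi(0)\sinh(31x/32)+\psi(32\gamma)\sinh(x/32)}{\sinh x}\ge\frac{31\psi(0)+\psi(32\gamma)}{32(1+x^2)}.$$

If (16) failed, we would have

$$\psi(0)>\psi(\gamma)+\log2,\qquad\psi(32\gamma)>\psi(\gamma)-13\log2,\qquad\psi(\gamma)<4b.$$

These imply $\frac{18}{32}\log2<4bx^2\le0.1024$, which is false. This proves (16).

**The information level of a run.** Let $f_j,g_j$ be the densities of $X,Y$ under $P_0$ given the first $j$ bits. The probability of a prefix $\pi$ given the inputs is $P_0(\pi)f_j(x)g_j(y)$. Each bit changes only the speaker's density, and multiplies it by at most $k^2$. Define

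$$\Xi=\max_{0\le j\le k}\max\{\log f_j(X),\log g_j(Y)\}\ge0.$$

Under $P_0$ and given $X$, the process $1/f_j(X)$ is a positive martingale. By Markov's inequality at the first passage time,

$$P_0\Big(\max_j\log f_j(X)\ge b\Big)\le2P_0\big(\log f_k(X)\ge b-\log2\big).$$

Also $\mathbb E_0(\log f_k(X))_+\le I(\Pi;X)+1$, since $\mathbb E_0[1/f_k(X)]=1$. The same bounds hold for $g$, and $I=I(\Pi;X)+I(\Pi;Y)$ under $P_0$. Integrating over $b$ gives

$$\mathbb E_0\,\Xi\le2I+7.\tag{17}$$

**The recursion.** Put $b_s=10^{-6}\gamma_s^{-2}$ and $\bar P_s=\bar P_{\gamma_s}$. Then $b_s=2^{10}b_{s-1}$ and $b_0\ge3\log k$. Write $L_s=L^X_{\gamma_s}$. Let $\mathcal A$ be either of the events

$$\{\Xi\ge b_s\}\qquad\text{or}\qquad\{L_s>4,\ \Xi<b_s\}.$$

Split the first event according to the prefix at which level $b_s$ is first reached, and the second according to the full transcript. Each piece restricts $(X,Y)$ to a product set on which $f_jg_j\le k^2e^{2b_s}$. So the probability of $\mathcal A$, as a function of the correlation, is a nonnegative combination of functions $\Phi$ with total weight at most $k^3e^{2b_s}\le e^{3b_s}$. Summing (16) and averaging over the sign gives

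$$\bar P_s(\mathcal A)\le2P_0(\mathcal A)+2^{-13}\bar P_{s-1}(\mathcal A)+e^{-b_s}.\tag{18}$$

Let $\beta_s=\bar P_s(\Xi\ge b_s)$. Since $b_s\ge b_{s-1}$, inequality (18) gives

$$\beta_s\le2P_0(\Xi\ge b_s)+2^{-13}\beta_{s-1}+e^{-b_s}.$$

Multiply by $b_s$ and sum over $1\le s\le s'$, for any finite $s'$. We have $2^{-13}b_s=b_{s-1}/8$, $\sum_sb_s\mathbf 1\{\Xi\ge b_s\}\le2\Xi$ and $\sum_sb_se^{-b_s}\le1$. By (17),

$$\frac78\sum_sb_s\beta_s\le4\,\mathbb E_0\Xi+\frac{b_0}8+1\le C(I+b_0).\tag{19}$$

Now let $h_s=\bar P_s(L_s>4)$, so that $P_0(L_s>4)\le h_s/4$. Splitting according to whether $L_{s-1}>4$ gives

$$\bar P_{s-1}(L_s>4)\le h_{s-1}+4P_0(L_s>4)\le h_{s-1}+h_s.$$

Applying (18) to the second event yields

$$h_s\le\beta_s+\tfrac12h_s+2^{-13}(h_{s-1}+h_s)+e^{-b_s}.$$

Multiplying by $b_s$ and summing as before,

$$\Big(\frac38-2^{-13}\Big)\sum_sb_sh_s\le\sum_sb_s\beta_s+\frac{b_0}8+1.$$

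By (19), the right side is at most $C(I+b_0)$. The same argument applies to $L^Y$. Letting $s'\to\infty$ completes the proof. ∎
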